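\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\once}{\textsc{Fed-Once}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\Ext}{\mathrm{Ext}}

\begin{document}
\title{One Message per Client Suffices: A Single-Letter Characterization of Private, Robust, and Communication-Limited Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

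\begin{abstract}
We characterize what a federation can learn when it must be private, Byzantine-robust, and communication-limited at once. The constraint on each client is arbitrary; for example, it may combine record-level differential privacy with a bit budget. For every task on a finite class $\cP$ of data distributions, the mutual information in a single attacked message determines how many clients a fully interactive protocol needs, up to a factor $O(\log|\cP|)$ and any fixed slack in the error and the Byzantine fraction. Consequently, every protocol, whatever its number of rounds and its defenses, can be replaced by one in which each client sends one message and leaves. Privacy and bit budgets are unchanged, and the $O(\log|\cP|)$ overhead in clients is optimal up to a $\log\log|\cP|$ factor. For risk minimization on unrestricted heterogeneous data, we obtain the same conclusion with polynomial overhead. We then compress the message to a length set by the privacy budget, with only logarithmic dependence on the dimension. The main tool turns attacks on single, publicly announced questions into one causal attack on an entire interactive protocol.
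\end{abstract}
\begin{IEEEkeywords}
federated learning, Byzantine robustness, differential privacy, compression, interactive protocols
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL)~\cite{mcmahan} fits a model to data that stay with the clients. Its designer faces three demands: (\emph{a}) \textit{privacy}: messages must hide individual records from the federator; (\emph{b}) \textit{robustness}: Byzantine clients must not ruin the model; and (\emph{c}) \textit{communication efficiency}: messages must be short.

Xia, Jahani-Nezhad, and Bitar~\cite{xia} ask whether these demands can be met without undermining one another. They introduce \emph{robust-compatible compression}, which should shorten the messages of a private, robust scheme while keeping its guarantees. Their candidate is a Johnson--Lindenstrauss sketch whose length does not depend on the model dimension. Its stated guarantee~\cite[Prop.~2]{xia} cannot hold for all inputs: if every client holds the same nonzero vector from the kernel of the sketch, the aggregate is zero and the relative error is one. The question behind that work remains, and we pose it for all protocols. \emph{What can be learned under the three demands together, and how much does a private, robust protocol need each client to say?}

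Pairs of demands have been studied for particular tasks. This includes privacy with robustness~\cite{allouah,islamov,xiang}, privacy with compression~\cite{cko}, and robustness with compression~\cite{rammal,shestakov}. The lower bound in~\cite{allouah} permits interaction and concerns mean estimation. The manipulation attacks of~\cite{csu,asz} show that privacy and compression can magnify the influence of Byzantine clients on distribution estimation and testing, when each client reports once.

In FL, however, clients return. The federator can follow them over time, as the defenses in~\cite{alistarh,khj} do, and it can cross-examine them with questions they could not foresee. Without Byzantine clients, lower bounds for such \emph{fully interactive} protocols are known~\cite{bgmnw,acst}. Joseph \emph{et al.}~\cite{jmnr} also simulate fully interactive locally private protocols by ones in which each client speaks once. Their overhead grows with the sum of the per-round privacy parameters, and some overhead is necessary~\cite{jmr}. That simulation replaces a returning client by a fresh one, selected by rejection sampling to match the earlier replies. Byzantine clients can always claim to match, so such selection can raise their share.

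The closest general theory is that of Chen and Rakhlin~\cite{chenrakhlin}. They bound the complexity of learning from both sides when each round brings a fresh observation, including under local privacy and under Huber contamination. Their model has no returning clients.

In this paper, we treat fully interactive protocols under an arbitrary local constraint and an arbitrary Byzantine fraction $\alpha$. We define a quantity $\sC_\alpha(r)$ that involves one message of one client. Theorem~\ref{thm:char} shows that the number of clients needed for error $r$ lies between
\[
\Omega\big(1/\sC_\alpha(r)\big)\quad\text{and}\quad O\big(\log|\cP|/\sC_\alpha(r)\big),
\]
with any fixed slack in $\alpha$ and $r$. The lower bound holds for every protocol. The upper bound is attained in a framework, \once, in which no client speaks twice and the federator keeps no secrets. Thus tracking and cross-examining clients can save a factor $O(\log|\cP|)$ in their number and no more. Theorem~\ref{thm:tight} shows that nearly this much is sometimes saved.

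We then remove the finiteness assumption and return to compression. Theorem~\ref{thm:main} converts any private, robust learning protocol into one with a single short message per client. Apart from logarithmic terms, its length is $O(m\epsilon)$ bits under $\epsilon$-differential privacy with $m$ records per client, and $O(m^2\epsilon^2/\log(1/\delta))$ bits under the Gaussian mechanism of~\cite{xia}. Robust-compatible compression therefore exists for whole protocols. The conversion uses polynomially more clients, and we make no claim of computational efficiency.

\section{System Model and Preliminaries}
\textbf{Notation}: We write $z_+=\max\{z,0\}$. Entropy $H$, mutual information $I$, and relative entropy $D$ are in nats, and $\TV$ is total variation distance. A channel $W$ maps an input law $P$ to the output law $WP$. Inequalities between measures are pointwise.

\subsection{Problem Formulation}
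A local dataset is an element $x$ of a finite set $\cX$ with $|\cX|\ge2$, for instance $m$ records stored in finite precision. A \emph{population} is a distribution $P$ on $\cX$. Since it is a law on whole datasets, clients may be arbitrarily heterogeneous.

A task consists of a class $\cP$ of populations, a finite output set $\cO$, and a loss $\Lambda:\cP\times\cO\to[0,1]$. The main example is the excess risk of a model $w\in\cO$,
\begin{equation}\label{eq:excess}
\Lambda(P,w)=\E_{x\sim P}\mathcal L(w;x)-\min_{w'\in\cO}\E_{x\sim P}\mathcal L(w';x),
\end{equation}
where $\mathcal L(w;x)\in[0,1]$ is the local loss.

The federator recruits at most $n$ clients. At \emph{level} $\alpha$, each recruit is, independently of the past, Byzantine with probability $\alpha$, and otherwise honest with a dataset drawn from $P$. This models sampling from a large pool with a Byzantine fraction $\alpha$.

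The federator may use private coins and may exchange messages with its recruits in any adaptive order. It then outputs an element of $\cO$. Alphabets and the number of exchanges are finite but arbitrary. Honest clients have independent private coins and communicate only through the federator. Broadcast and public randomness are thus covered, while secure aggregation is not.

An \emph{attack} chooses the Byzantine replies. It knows $P$, the protocol, all messages so far, and the status and data of everyone already recruited. The \emph{risk at level $\alpha$} is the supremum of the expected loss over $P\in\cP$ and all attacks.

Guarantees for a fixed number of Byzantine clients transfer to this model. By Hoeffding's inequality, risk $r$ against every fixed set of at most $b$ clients implies risk at most $r+e^{-2n(b/n-\alpha)^2}$ at any level $\alpha\le b/n$.

\subsection{Preliminaries}
\subsubsection{Scripts and Flows}
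We pad every conversation to $T$ exchanges and put a client's index in the first message it receives. All honest clients then run the same program. A \emph{view} is a sequence $h=(q_1,y_1,\dots,q_t,y_t)$ of questions and replies with $t\le T$. A \emph{leaf} is a view with $t=T$.

A \emph{script} $\sigma$ assigns a next question to each view that is not a leaf. Let $\cT_\sigma$ be the set of leaves whose questions agree with $\sigma$. We describe reply strategies in sequence form~\cite{stengel}.

\begin{definition}[Flow]
A flow is a nonnegative function $F$ on views with $F(\emptyset)=1$ and $\sum_yF(h,q,y)=F(h)$ for every non-leaf $h$ and every question $q$.
\end{definition}

A client \emph{follows} $F$ by answering $y$ to $q$ at view $h$ with probability $F(h,q,y)/F(h)$. This uses no knowledge of future questions. The restriction of $F$ to any $\cT_\sigma$ is a probability distribution.

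An honest client with dataset $x$ follows a flow $p_x$, where $p_x(h)$ is the probability of giving the replies in $h$ when asked the questions in $h$. Random mixtures of strategies correspond to convex combinations of flows. We put $p_P=\sum_xP(x)p_x$.

\subsubsection{Privacy and Communication}
Each script defines a channel $W_\sigma(\ell|x)=p_x(\ell)$, $\ell\in\cT_\sigma$. We identify channels that differ only by relabeling or by outputs that never occur.

\begin{definition}[Constraint]
A constraint is any set $\cW$ of channels from $\cX$ to finite sets. A protocol obeys $\cW$ if $W_\sigma\in\cW$ for every script $\sigma$.
\end{definition}

\begin{example}
A budget of $B$ bits is the set of channels with at most $2^B$ outputs. Record-level $(\epsilon,\delta)$-differential privacy (DP) is the set of channels with
\[
\textstyle\sum_y\big(W(y|x)-e^\epsilon W(y|x')\big)_+\le\delta
\]
whenever $x,x'$ differ in one record. Obeying it is the usual notion of DP against an adaptive questioner. It holds for schemes analyzed by adaptive composition, such as those of~\cite{xia,allouah}. R\'enyi DP~\cite{mironov}, client-level DP, and intersections of these sets are also constraints.
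\end{example}

\section{The Proposed Framework: \once}
A \emph{one-message protocol} has the form of Algorithm~\ref{alg:once} and uses finitely many channels. If $W_t=W_\sigma$ comes from an interactive protocol, the client runs its original program against the script $\sigma$ locally and sends all its replies together. Anyone can compute $W_t$ from the transcript and the public coins, so the broadcast in each round is as short as the upload.

\begin{algorithm}[t]
\caption{\once}\label{alg:once}
\begin{algorithmic}[1]
\State Start with the empty public transcript $\tau_0$.
\For{$t=1,\dots,N$}
\State Using $\tau_{t-1}$ and fresh public coins, either exit the loop or select $W_t\in\cW$.
\State Recruit a client. If honest, it sends $y_t\sim W_t(\cdot|x)$.
\State Broadcast $y_t$ and set $\tau_t=(\tau_{t-1},W_t,y_t)$.
\EndFor
\State \textbf{return} a randomized function of the transcript.
\end{algorithmic}
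\end{algorithm}

Given $P$, the past, and $W_t$, every attack at level $\alpha$ satisfies
\begin{equation}\label{eq:dom}
\mathrm{law}(y_t)\ge(1-\alpha)W_tP.
\end{equation}
Conversely, any conditional laws satisfying~\eqref{eq:dom} arise from an attack, in which Byzantine clients sample from the normalized difference. This is Huber's contamination model~\cite{huber}, and it suggests the following definition.

\begin{definition}[Robust Information]
An ensemble $\pi$ is a finite-valued random variable $U$ together with populations $(P_u)$. A prior on a finite class $\cP$ is the ensemble with $U=P$. Define
\[
J_\alpha(\pi,W)=\min I(U;Y),
\]
where the minimum is over conditional laws $Q_u$ of $Y$ given $U=u$ that satisfy $Q_u\ge(1-\alpha)WP_u$ for all $u$.
\end{definition}

\subsection{Lifting Attacks to Interactive Protocols}
The attacker in $J_\alpha(\pi,W_\sigma)$ sees the whole script before replying. In an interactive protocol it must commit to early replies without knowing later questions, and the best attacks on two scripts may disagree on their common beginning. We show that this disadvantage costs little. Two lemmas are needed; both are proved in Appendix~\ref{app:lemmas}.

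\begin{lemma}\label{lem:glue}
Let $v\ge0$ be a function on leaves with $\sum_{\ell\in\cT_\sigma}v_\ell\le1$ for every script $\sigma$. Then some flow satisfies $F(\ell)\ge v_\ell$ at every leaf.
\end{lemma}

This is the backward induction used for contextual Shtarkov sums in~\cite{lar}.

Call an attack \emph{local} if all Byzantine clients independently follow one fixed flow. An \emph{execution} consists of the federator's coins and all messages. Let $\nu_F$ be its law when all clients independently follow $F$.

\begin{lemma}\label{lem:mask}
Fix an $n$-client protocol and a flow $F$. There is a distribution $\lambda$ on scripts with the following property. For every population $P$ and level $\beta\in(0,1]$, some local attack produces an execution whose $\TV$ distance from $\nu_F$ is at most
\[
n\,\E_{\sigma\sim\lambda}\sum_{\ell\in\cT_\sigma}\big((1-\beta)p_P(\ell)-F(\ell)\big)_+ .
\]
\end{lemma}

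\begin{proposition}[Attack Lifting]\label{pro:lift}
Let $\alpha\ge0$, $\gamma,\eta>0$, and $\alpha+\gamma\le1$. Fix an $n$-client protocol and an ensemble $\pi$ with $J_\alpha(\pi,W_\sigma)\le\eta$ for every script $\sigma$. Then there are a flow $F$ and local attacks $A_u$ such that
\[
\E\,\TV(\nu_U,\nu_F)\le 4n\eta/\gamma^2,
\]
where $\nu_u$ is the law of the execution under $P_u$ and $A_u$ at level $\alpha+\gamma$.
\end{proposition}

\begin{proof}
We assign a target probability to each leaf by a rule that does not refer to any script. Put $g=\gamma/2$, and for each leaf $\ell$ let
\[
Z_\ell=(1-\alpha)p_{P_U}(\ell),\qquad
\varphi_\ell(v)=\E\big(\sqrt{Z_\ell}-\sqrt v\big)_+^2 .
\]
Let $v_\ell$ minimize $v+(g/\eta)\varphi_\ell(v)$ over $v\ge0$.

Fix a script $\sigma$. Let $(Q_u)$ attain $J_\alpha(\pi,W_\sigma)$, and put $\bar Q=\E Q_U$. We have $Q_U(\ell)\ge Z_\ell$ on $\cT_\sigma$, and relative entropy dominates squared Hellinger distance. Hence
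\begin{align*}
\sum_{\ell\in\cT_\sigma}\varphi_\ell(\bar Q(\ell))
&\le\E\sum_{\ell\in\cT_\sigma}\Big(\sqrt{Q_U(\ell)}-\sqrt{\bar Q(\ell)}\Big)^2\\
&\le\E\,D(Q_U\|\bar Q)\le\eta .
\end{align*}
Comparing the minimizer $v_\ell$ with the candidate $\bar Q(\ell)$ gives
\begin{equation}\label{eq:key}
\sum_{\ell\in\cT_\sigma}v_\ell+\frac g\eta\sum_{\ell\in\cT_\sigma}\varphi_\ell(v_\ell)\le1+g .
\end{equation}
This holds for all scripts with the same $v$. By Lemma~\ref{lem:glue}, there is a flow with $F(\ell)\ge v_\ell/(1+g)$ at every leaf.

For $z,v\ge0$, the inequality $(a+b)^2\le(1+g)a^2+(1+1/g)b^2$ yields
\[
\big(z-(1+g)v\big)_+\le\tfrac{1+g}{g}\big(\sqrt z-\sqrt v\big)_+^2 .
\]
Moreover, $1-\alpha-\gamma\le(1-\alpha)(1-2g)\le(1-\alpha)/(1+g)^2$. Therefore, for every $\sigma$,
\begin{align*}
&\E\sum_{\ell\in\cT_\sigma}\big((1-\alpha-\gamma)p_{P_U}(\ell)-F(\ell)\big)_+\\
&\quad\le\frac1{(1+g)^2}\,\E\sum_{\ell\in\cT_\sigma}\big(Z_\ell-(1+g)v_\ell\big)_+\\
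&\quad\le\frac1{g(1+g)}\sum_{\ell\in\cT_\sigma}\varphi_\ell(v_\ell)\le\frac{\eta}{g^2},
\end{align*}
where the last step uses~\eqref{eq:key}. Apply Lemma~\ref{lem:mask} to each $P_u$ with $\beta=\alpha+\gamma$. Since $\lambda$ does not depend on $u$, averaging over $U$ finishes the proof.
\end{proof}

\subsection{The Characterization}
Let $\cP$ be finite, and let $\Lambda^\star(\pi)=\min_{o\in\cO}\E_{P\sim\pi}\Lambda(P,o)$ be the loss achievable under a prior $\pi$ without data. Define
\begin{equation}\label{eq:C}
\sC_\alpha(r)=\inf_{\pi:\,\Lambda^\star(\pi)\ge r}\ \sup_{W\in\cW}\ J_\alpha(\pi,W),
\end{equation}
with $\inf\emptyset=\infty$. Accuracy enters through the prior, privacy and communication through the channel, and robustness through the minimum inside $J_\alpha$.

\begin{theorem}\label{thm:char}
Fix a task with finite $\cP$ and any constraint $\cW$. Let $\alpha\in[0,1)$ and $r\ge0$.
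\begin{enumerate}
\item \textbf{Converse}: For $0<\gamma\le1-\alpha$, every $n$-client protocol obeying $\cW$ has risk at least
\[
r-4n\,\sC_\alpha(r)/\gamma^2
\]
at level $\alpha+\gamma$. Local attacks suffice for this.
\item \textbf{Achievability}: If $0<c<\sC_\alpha(r)$, then for every $N\ge1$ some one-message protocol with $N$ clients and channels in $\cW$ has risk at most
\[
r+\ln|\cP|/(cN)
\]
at level $\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:char}. The converse is the new part. Achievability follows the information-gain and minimax method of~\cite{russo,lattimore}, and is akin to the upper bounds of~\cite{chenrakhlin}.

\begin{corollary}[One Message Suffices]\label{cor:once}
Let $\cP$ be finite and $\gamma,\zeta>0$. Suppose an $n$-client protocol obeying $\cW$ has risk at most $r$ at level $\alpha+\gamma$. Then a one-message protocol with channels in $\cW$ and $\lceil5n\ln|\cP|/(\gamma\zeta)^2\rceil$ clients has risk at most $r+2\zeta$ at level $\alpha$.
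\end{corollary}
\begin{proof}
The converse gives $\sC_\alpha(r+\zeta)\ge\zeta\gamma^2/(4n)$. Use achievability with $c=\zeta\gamma^2/(5n)$.
\end{proof}

\begin{remark}\label{rem:slack}
Raising the level by $\gamma$ raises the risk of an $n$-client protocol by at most $n\gamma$, as one sees by coupling the statuses of the recruits. Taking $\gamma=\zeta/n\le1-\alpha$ therefore preserves the Byzantine fraction \emph{exactly}, with $O(n^3\ln|\cP|/\zeta^4)$ clients and risk $r+3\zeta$.
\end{remark}

Call $\mathcal S\subseteq\cP$ \emph{confusable} if
\[
\sum_y\max_{P\in\mathcal S}WP(y)\le\frac1{1-\alpha}\quad\text{for all }W\in\cW .
\]
The logarithm of the left side is the maximal leakage of~\cite{iwk}.

\begin{corollary}[Exact Error Floor]
For finite $\cP$ and $\alpha\in(0,1)$, the infimum of the risk at level $\alpha$ over all protocols obeying $\cW$ equals
\[
r_\infty=\max\{\Lambda^\star(\pi):\ \mathrm{supp}\,\pi\text{ is confusable}\}.
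\]
\end{corollary}
\begin{proof}
For confusable $\mathcal S$, apply Lemma~\ref{lem:glue} to $v_\ell=(1-\alpha)\max_{P\in\mathcal S}p_P(\ell)$. By Lemma~\ref{lem:mask}, all populations in $\mathcal S$ can be made to yield the same execution law. The risk is thus at least $r_\infty$.

If $\Lambda^\star(\pi)\ge r>r_\infty$, then for some $W$ no single law dominates $(1-\alpha)WP$ for all $P\in\mathrm{supp}\,\pi$. Hence $J_\alpha(\pi,W)>0$. The function $\sup_WJ_\alpha(\cdot,W)$ is lower semicontinuous and these priors form a compact set (Appendix~\ref{app:char}). So $\sC_\alpha(r)>0$, and achievability applies.
\end{proof}

\section{Instantiating \once\ for Learning}
With arbitrary heterogeneous data, $\cP$ is infinite, and the logarithm of its covering number can be exponential in the bit length $\log_2|\cX|$ of a dataset. We first replace $\ln|\cP|$ by a polynomial quantity, and then shorten the messages.

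\subsection{Unrestricted Populations}
\begin{proposition}\label{pro:nonpar}
Let $\cP$ be arbitrary, and suppose $\Lambda(P,o)$ depends on $P$ only through a parameter $\theta(P)$ in a finite set $\Theta$. Let $\gamma,\zeta>0$, and let $\Pi$ be an $n$-client protocol with risk at most $r$ at level $\alpha+\gamma$. Put
\[
s=n\left\lceil\frac{n\ln|\cX|}{2\zeta^2}\right\rceil,\quad
N=\left\lceil\frac{4n\,(\ln|\Theta|+s\ln|\cX|)}{\gamma^2\zeta^2}\right\rceil .
\]
Then a one-message protocol with $N$ clients, using only the channels $W_\sigma$ of $\Pi$, has risk at most $r+3\zeta$ at level $\alpha$.
\end{proposition}

The proof is in Appendix~\ref{app:nonpar}. Since the channels are those of $\Pi$, every privacy guarantee and bit budget that $\Pi$ obeys is kept.

\subsection{Robust-Compatible Compression}
\begin{definition}[Leakage]
A channel $W$ has leakage at most $\sL$ if some distribution $\mu$ satisfies $\sum_yW(y|x)^2/\mu(y)\le e^{\sL}$ for all $x$. A protocol has leakage at most $\sL$ if every $W_\sigma$ does.
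\end{definition}

\begin{example}\label{ex:leak}
Under $(\epsilon,0)$-DP with $m$ records, group privacy and $\mu=W(\cdot|x_0)$ give $\sL\le m\epsilon$.

In the scheme of~\cite{xia}, each of $T$ steps adds $\mathcal N(0,\sigma_{\rm DP}^2I_d)$ to a vector of norm at most $C$, and the rest is post-processing. Let $\mu$ be the law obtained when these vectors are zero. Composition of R\'enyi divergences of order two~\cite{mironov} gives $\sL\le TC^2/\sigma_{\rm DP}^2$. At the noise level of~\cite[Thm.~1]{xia}, this is $O(m^2\epsilon^2/\log(1/\delta))$, which is independent of $d$ and $T$.
\end{example}

Below, $\epsilon>0$ and $\gamma,\zeta\in(0,1)$. We set $\delta'=\delta$ if $\delta>0$, and $\delta'=1$ otherwise.

\begin{proposition}\label{pro:comp}
Suppose a one-message protocol with $N$ clients is $(\epsilon,\delta)$-DP, has leakage at most $\sL$, and has risk at most $r$ at level $\alpha+\gamma$. Put
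\[
\xi=\min\Big\{\frac{\zeta}{3N},\frac\gamma4\tanh\frac\epsilon2\Big\},\quad
K=\left\lceil\frac{3e^{\sL}}{\xi^3\delta'}\ln\frac{2|\cX|^2}{\xi}\right\rceil .
\]
Then some $(\epsilon,\delta)$-DP one-message protocol with $N$ clients and at most $K+1$ possible messages has risk at most $r+\zeta$ at level $\alpha$.
\end{proposition}

The proof is in Appendix~\ref{app:comp}. It adapts the rejection-sampling compression of local randomizers~\cite{bassily,feldman}, and charges rejected clients to the Byzantine fraction.

\subsection{Theoretical Guarantees}
\begin{theorem}\label{thm:main}
Consider the excess risk~\eqref{eq:excess} over any class of populations. Suppose some $n$-client protocol, with any number of rounds, is $(\epsilon,\delta)$-DP, has leakage at most $\sL$, and has risk at most $r$ at level $\alpha+2\gamma$. Then there is a one-message protocol with
\[
N=\Theta\!\left(\frac{n\ln|\cX|\,\big(\ln|\cO|+n^2\ln|\cX|\big)}{\gamma^2\zeta^4}\right)
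\]
clients and the following properties.
\begin{enumerate}
\item \textbf{Privacy}: It is $(\epsilon,\delta)$-DP.
\item \textbf{Robustness}: Its risk at level $\alpha$ is at most $r+\zeta$.
\item \textbf{Communication}: Each client's only message, and each broadcast, has at most
\[
\sL\log_2e+O\!\left(\log\frac{N}{\min\{\epsilon,1\}\,\delta'}\right)\ \text{bits.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\zeta_0=\zeta/8$ and $k=\lceil\ln(4|\cO|)/(2\zeta_0^2)\rceil$. By Hoeffding's inequality and a union bound, every $P$ admits a list $\theta(P)\in\cX^k$ whose average loss is within $\zeta_0$ of $\E_{x\sim P}\mathcal L(w;x)$ for all $w\in\cO$. The excess risk on this list is within $2\zeta_0$ of $\Lambda$.

Apply Proposition~\ref{pro:nonpar} to this surrogate loss, with $\ln|\Theta|=k\ln|\cX|$, target level $\alpha+\gamma$, and accuracy $\zeta_0$. The resulting protocol has true risk at most $r+7\zeta_0$. Now apply Proposition~\ref{pro:comp} with $\zeta_0$. The bit count follows because $1/\gamma$, $1/\zeta$, and $\ln|\cX|$ are all $O(N)$.
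\end{proof}

\begin{remark}
No convexity, smoothness, or heterogeneity bound is assumed, and the original federator may aggregate in any way. The number of clients is polynomial in $n$ and in the bit lengths of a dataset and a model. For the mechanisms of Example~\ref{ex:leak}, the dimension enters the message length only through $\log N$. As in Remark~\ref{rem:slack}, the slack in the level can be removed at a further polynomial cost.
\end{remark}

\section{Tightness}
\subsection{The Number of Clients}
The next theorem shows that the overhead in Corollary~\ref{cor:once} cannot be reduced below the order $\log|\cP|/\log\log|\cP|$. It also shows that Proposition~\ref{pro:nonpar} needs a polynomial dependence on $\ln|\cX|$, even for $|\Theta|=2$. The construction uses extractors against bounded storage, in the manner of~\cite{nz}.

\begin{theorem}\label{thm:tight}
For all large $d$ there are a binary testing task with $|\cP|=2^{d+1}$ and $\ln|\cX|=O(d^4)$, and a budget $B=O(\log d)$, such that the following hold.
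\begin{enumerate}
\item An interactive $B$-bit protocol with $O(1)$ clients has risk at most $1/100$ at level $1/20$.
\item Every one-message $B$-bit protocol with $N\le d/(2B)$ clients has risk at least $1/2-o(1)$, even at level $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R$ be a power of two in $[d^4,2d^4)$. By the existence of strong extractors~\cite[Ch.~6]{vadhan}, there is a map $\Ext:\{0,1\}^d\times\mathcal A\to\{1,\dots,R\}$ with $|\mathcal A|=d^{O(1)}$ and the following property. If $f$ has min-entropy at least $d/4$ bits and $a\in\mathcal A$ is independent and uniform, then $(a,\Ext(f,a))$ is within $d^{-2}$ of uniform in $\TV$.

For $f\in\{0,1\}^d$ and $\theta\in\{0,1\}$, define $P_{f,\theta}$ as follows. With probability $1/2$ the dataset is $f$. Otherwise it is $(a,z)$, where $a$ is uniform and $z\in\{0,1\}^R$ is uniform subject to $z_{\Ext(f,a)}=\theta$. The task is to find $\theta$ under the zero-one loss.

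For 1), recruit clients in pairs. The first sends $a$, the second answers $j=\Ext(f,a)$, and the first sends $z_j$ as the vote of the pair. The pair abstains if either member reports the wrong type of dataset. A pair is honest and votes $\theta$ with probability $(19/40)^2>0.22$. It contains a Byzantine client with probability below $0.1$, and in all other cases it abstains. A majority over $O(1)$ pairs suffices.

For 2), fix the federator's coins and draw $f$ uniformly. Put $P_{f,*}=(P_{f,0}+P_{f,1})/2$, under which $z$ is uniform. Fix a $B$-bit channel $W$, and let $Y$ be its output on $(a,z)$ for a fixed $a$ and uniform $z$. Let $\Delta(a,j)$ be the $\TV$ distance between the law of $Y$ and its law given $z_j=\theta$. This distance is the same for both values of $\theta$. The bits $z_j$ are independent, so $\sum_jI(z_j;Y)\le B\ln2$. Pinsker's inequality then gives $R^{-1}\sum_j\Delta(a,j)\le\sqrt{B/R}$. By convexity,
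\[
\TV(WP_{f,\theta},WP_{f,*})\le\E_a\Delta(a,\Ext(f,a)).
\]

Run the protocol under $P_{f,*}$. At each step there are at most $2^{d/2}$ transcripts, and $\Pr[f\mid\tau]\le2^{-d}/\Pr[\tau]$. Hence, except with probability $2^{-d/4}$, the posterior of $f$ has min-entropy at least $d/4$. The expected distance between the laws of the next message is therefore at most $\sqrt{B/R}+d^{-2}+2^{-d/4}$.

Couple the two runs step by step. For either $\theta$, the transcript is within $N(\sqrt{B/R}+d^{-2}+2^{-d/4})=o(1)$ of a law that does not depend on $\theta$.
\end{proof}

\subsection{The Message Length}
The leading term $\sL\log_2e$ cannot be reduced by a constant factor in general. The example is parity learning, whose communication cost was studied in~\cite{svw}. Theorem~\ref{thm:char} gives a short derivation.

Let $P_u$ be the law of $(a,\langle u,a\rangle)$ for uniform $a\in\mathbb F_2^d$, and let the task be to find $u$. Randomized response on the whole example with $e^\epsilon=2^{d+10}$ has leakage at most $(d+1)\ln2$. At level $1/10$, each report agrees with the true parity with probability above $0.89$, and with any other fixed parity with probability below $0.56$. So $O(d)$ clients suffice.

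Now let $W$ be any $B$-bit channel and let $\mu$ be its output law under the uniform input. Parseval's identity gives $\sum_u(WP_u(y)-\mu(y))^2\le\mu(y)$. For the uniform prior it follows that $J_0(\pi,W)\le\E\,\chi^2(WP_U\|\mu)\le2^{B-d}$. By the converse, $B$-bit protocols with risk at most $1/2$ at level $1/10$ need $\Omega(2^{d-B})$ clients.

\section{Conclusion}
For every task on a finite class and every local constraint, the single-message quantity~\eqref{eq:C} governs what fully interactive Byzantine-robust protocols can achieve. Any such protocol can be replaced by one in which each client speaks once, with a nearly optimal overhead in clients. For private risk minimization, the message needs to be only as long as its leakage, up to logarithmic terms. We leave open computationally efficient conversions, protocols with secure aggregation, and adversaries that corrupt clients after recruitment.

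\appendices
\section{Proofs of Lemmas~\ref{lem:glue} and~\ref{lem:mask}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Set $V(\ell)=v_\ell$ at leaves and $V(h)=\max_q\sum_yV(h,q,y)$ elsewhere. For a script $\sigma$ that always asks a maximizing question, $V(\emptyset)=\sum_{\ell\in\cT_\sigma}v_\ell\le1$.

Put $F(\emptyset)=1$ and suppose $F(h)\ge V(h)$. For each $q$, the surplus $F(h)-\sum_yV(h,q,y)$ is nonnegative. Let $F(h,q,y)$ be $V(h,q,y)$ plus an equal share of this surplus. This defines a flow with $F\ge V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
\textit{(i) The attack.} The function $S=F-(1-\beta)p_P$ has $S(\emptyset)=\beta$ and satisfies the summation rule of a flow, but it may be negative. Define $\tilde S(\emptyset)=\beta$ and
\[
\tilde S(h,q,y)=\tilde S(h)\,\frac{S(h,q,y)_+}{\sum_{y'}S(h,q,y')_+},
\]
with value $0$ when $\tilde S(h)=0$. We claim that $0\le\tilde S\le S_+$. If this holds at $h$, then $\tilde S(h)\le S(h)_+\le\sum_{y'}S(h,q,y')_+$. So the formula is well defined, and the bound passes to the children of $h$.

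Let the Byzantine clients follow the flow $\tilde S/\beta$. All clients then independently follow $G=(1-\beta)p_P+\tilde S$, and $G-F=\tilde S-S\le(-S)_+$. Both $F$ and $G$ sum to one on each $\cT_\sigma$. Hence
\begin{equation}\label{eq:FG}
\sum_{\cT_\sigma}(F-G)_+=\sum_{\cT_\sigma}(G-F)_+\le\sum_{\cT_\sigma}(-S)_+ .
\end{equation}

\textit{(ii) The distance.} An execution is determined by the federator's coins $\omega$ and the leaves $\boldsymbol\ell=(\ell_1,\dots,\ell_n)$. Under $\nu_F$, its probability is $c(\omega,\boldsymbol\ell)\prod_iF(\ell_i)$. Here $c(\omega,\boldsymbol\ell)=\Pr[\omega]$ if the questions in $\boldsymbol\ell$ are those that the federator asks given $\omega$ and the replies, and $c(\omega,\boldsymbol\ell)=0$ otherwise. The same formula holds for $G$.

Replacing $G$ by $\min\{F,G\}$ and telescoping the products gives
\begin{align*}
\TV(\nu_F,\nu_G)&=\sum_{\omega,\boldsymbol\ell}c(\omega,\boldsymbol\ell)\Big(\prod_iF(\ell_i)-\prod_iG(\ell_i)\Big)_+\\
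&\le\sum_{i=1}^n\sum_{\omega,\boldsymbol\ell}c(\omega,\boldsymbol\ell)\,(F-G)_+(\ell_i)\prod_{j\ne i}F(\ell_j).
\end{align*}
Let all clients other than $i$ follow $F$, and fix their coins and $\omega$. Each question to client $i$ is then a function of its earlier replies, so the rest of the system acts as a script. Let $\lambda_i$ be the law of this script. It depends only on $F$ and the protocol.

The $i$-th term above equals $\E_{\sigma\sim\lambda_i}\sum_{\cT_\sigma}(F-G)_+$. Take $\lambda=\frac1n\sum_i\lambda_i$ and apply~\eqref{eq:FG}.
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}
\noindent\textbf{Converse.} Assume $\sC_\alpha(r)<\infty$ and take $\eta>\sC_\alpha(r)$. Some prior has $\Lambda^\star(\pi)\ge r$ and $J_\alpha(\pi,W)\le\eta$ for all $W\in\cW$. Apply Proposition~\ref{pro:lift}. An output drawn from $\nu_F$ is independent of $P$, so its expected loss under $\pi$ is at least $r$. The attacked protocol therefore has expected loss at least $r-4n\eta/\gamma^2$. Let $\eta\downarrow\sC_\alpha(r)$.

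\smallskip
\noindent\textbf{Two standard facts.} First, fix $N$ and a finite set of channels. There are finitely many deterministic one-message protocols over them. By the minimax theorem, some mixture of these has risk at most $\bar r$, provided that every finitely supported distribution on pairs (population, attack) admits a protocol with expected loss at most $\bar r$. Such a mixture has the form of Algorithm~\ref{alg:once}: draw each decision from its conditional law given the transcript. We may thus assume that the federator knows the joint law of the population and the attack.

Second, let $V$ be a finite-valued random variable. Suppose a deterministic federator recruits after transcript $\tau$ only when the next message $Y$ satisfies $I(V;Y\mid\tau)>c$. By the chain rule, $c$ times the expected number of recruits is at most $H(V)$. Hence
\begin{equation}\label{eq:stop}
\Pr[\text{all $N$ clients are used}]\le H(V)/(cN).
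\end{equation}

\smallskip
\noindent\textbf{Achievability.} The priors with $\Lambda^\star(\pi)\ge r$ form a compact set. For each $W$, the function $J_\alpha(\cdot,W)$ is continuous, being the minimum of a jointly continuous function over a fixed compact set. So there is a finite $\cW_0\subseteq\cW$ such that each of these priors has $J_\alpha(\pi,W)>c$ for some $W\in\cW_0$.

Fix a joint law of the population and the attack, and let $\pi_\tau$ be the posterior of $P$ after transcript $\tau$. If $\Lambda^\star(\pi_\tau)<r$, stop and return a minimizer of the posterior loss. Otherwise select $W\in\cW_0$ with $J_\alpha(\pi_\tau,W)>c$.

By~\eqref{eq:dom}, the conditional laws of the next message are feasible in the definition of $J_\alpha$. Thus $I(P;Y\mid\tau)>c$. By~\eqref{eq:stop} with $V=P$, the expected loss is at most $r+\ln|\cP|/(cN)$.\hfill$\square$

\section{Proof of Proposition~\ref{pro:nonpar}}\label{app:nonpar}
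We measure progress by the information gained about a few imaginary clients. Conditioning on some of them makes the next ones nearly independent, by the entropy argument used in correlation rounding~\cite{raghavendra}.

\textit{(i) Recruiting.} The protocol $\Pi$ has finitely many scripts. As in Appendix~\ref{app:char}, fix a finitely supported joint law of the population and the attack. Given $P$, let $X_1,X_2,\dots$ be i.i.d.\ from $P$ and independent of everything else. Put
\[
U_j=(\theta(P),X_1,\dots,X_j),\qquad\eta=\zeta\gamma^2/(4n).
\]
After transcript $\tau$, select any $W_\sigma$ for which the next message has $I(U_s;Y\mid\tau)>\eta$. Stop if there is none. Since $H(U_s)\le\ln|\Theta|+s\ln|\cX|$, inequality~\eqref{eq:stop} shows that all $N$ clients are used with probability at most $\zeta$.

It remains to achieve posterior loss at most $r+2\zeta$ at each stopping transcript $\tau$. From now on, all probabilities are conditional on $\tau$. The $X_i$ are still i.i.d.\ given $P$.

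\textit{(ii) Conditioning.} Let $a_j=H(X_{j+1}\mid U_j)\in[0,\ln|\cX|]$. By exchangeability, $a_j$ is nonincreasing. Hence some $j\in\{0,n,\dots,s-n\}$ satisfies $a_j-a_{j+n}\le(n/s)\ln|\cX|$.

Let $\pi$ be the ensemble with $U=U_j$ and $P_u=\E[P\mid U=u]$. Let $R_u$ be the law of $(X_{j+1},\dots,X_{j+n})$ given $U=u$. All marginals of $R_u$ equal $P_u$, so
\begin{align*}
\E\,D(R_U\|P_U^{\otimes n})&=na_j-\sum_{i=0}^{n-1}a_{j+i}\\
&\le n(a_j-a_{j+n})\le2\zeta^2 .
\end{align*}
Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:pin}
\E\,\TV(R_U,P_U^{\otimes n})\le\zeta .
\end{equation}

\textit{(iii) The output.} Suppose the federator were to select $W_\sigma$ after $\tau$. Averaging~\eqref{eq:dom} over $P$ shows that the law of the message $Y$ given $U=u$ would dominate $(1-\alpha)W_\sigma P_u$. Since the federator stopped,
\[
J_\alpha(\pi,W_\sigma)\le I(U;Y)\le I(U_s;Y)\le\eta\quad\text{for all }\sigma .
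\]
Proposition~\ref{pro:lift}, which does not require $P_u\in\cP$, provides a flow $F$ and local attacks $A_u$. The federator samples an execution of $\Pi$ from $\nu_F$ on its own and returns the output $o$.

Compare the joint law of $(U,o)$ in three experiments:
\begin{enumerate}
\item $o$ is drawn as just described;
\item $\Pi$ is run at level $\alpha+\gamma$ under $A_U$, with datasets drawn from $P_U^{\otimes n}$;
\item $\Pi$ is run in the same way with datasets $X_{j+1},\dots,X_{j+n}$.
\end{enumerate}
The first two are within $4n\eta/\gamma^2=\zeta$ in $\TV$. The last two are within $\zeta$ by~\eqref{eq:pin}.

In the third experiment, given $(P,U)$, the datasets are i.i.d.\ from $P\in\cP$ and the attack is fixed. Its expected loss is therefore at most $r$. The loss is a function of $(U,o)$, because $U$ contains $\theta(P)$. So the first experiment has expected loss at most $r+2\zeta$.\hfill$\square$

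\section{Proof of Proposition~\ref{pro:comp}}\label{app:comp}
Consider a step at which the original protocol selects $W$, and let $\mu$ witness its leakage. Put $g=\gamma/2$, $M=e^{\sL}/\xi$, and
\[
f_y(x)=\min\{W(y|x)/\mu(y),\,M\}.
\]
Since $(z-M)_+\le z^2/M$, we have $1-\xi\le\E_{y\sim\mu}f_y(x)\le1$. Truncating $a$ and $b$ at $M$ cannot increase $(a-e^\epsilon b)_+$. Thus $\E_{y\sim\mu}(f_y(x)-e^\epsilon f_y(x'))_+\le\delta$ for adjacent $x,x'$.

\smallskip
\noindent\textbf{Construction.} Draw a public codebook $y_1,\dots,y_K$ i.i.d.\ from $\mu$. Call it \emph{good} if, for all $x$ and all $x'$ adjacent to $x$,
\begin{gather*}
\Big|\frac1K\sum_kf_{y_k}(x)-1\Big|\le2\xi,\\
\frac1K\sum_k\big(f_{y_k}(x)-e^\epsilon f_{y_k}(x')\big)_+\le(1+\xi)\delta .
\end{gather*}
For i.i.d.\ variables in $[0,M]$ with mean at most $m_0$, Bernstein's inequality bounds the probability that their average deviates from its mean by more than $\xi m_0$ by $2e^{-K\xi^2m_0/(3M)}$. Use this with $m_0=1$ and $m_0=\delta$; if $\delta=0$, the second condition holds surely. There are at most $|\cX|^2$ conditions, so the codebook is good with probability at least $1-\xi$.

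With a good codebook, an honest client sends the index $k$ with probability $(1-g)f_{y_k}(x)/K$, and sends $\bot$ with the remaining probability. With a bad codebook, it sends $\bot$. The federator decodes $k$ as $y_k$ and $\bot$ as a fixed symbol, and passes the result to the original protocol.

\smallskip
\noindent\textbf{Privacy.} A bad codebook gives a constant channel. For a good one, the probability of $\bot$ lies in $[g-2\xi,g+2\xi]$. Because $2\xi\le g\tanh(\epsilon/2)$, this probability is positive and varies with $x$ by a factor at most $e^\epsilon$. So $\bot$ contributes nothing to the sum that defines DP. The indices contribute at most $(1-g)(1+\xi)\delta\le\delta$. Every codebook thus gives an $(\epsilon,\delta)$-DP channel.

\smallskip
\noindent\textbf{Robustness.} Let $W'(y|x)$ be the probability, over the codebook and the client's coins, that an honest client sends an index that decodes to $y$. Then
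\[
W'(y|x)\le(1-g)\mu(y)f_y(x)\le(1-g)W(y|x),
\]
and $\sum_yW'(y|x)\ge(1-g)(1-\xi)(1-2\xi)\ge1-g-3\xi$.

Fix $P$ and an attack at level $\alpha$. The status of the recruit is independent of the codebook. Hence, given the decoded transcript and $W$, the law $Q$ of the next decoded symbol dominates $(1-\alpha)W'P$. Since $(1-\alpha)(1-g)\ge1-\alpha-\gamma$, we obtain
\[
\sum_y\big((1-\alpha-\gamma)WP(y)-Q(y)\big)_+\le3\xi .
\]
Moving at most $3\xi$ of the mass of $Q$ therefore yields a law that satisfies~\eqref{eq:dom} at level $\alpha+\gamma$. These corrected laws define an attack on the original protocol. A step-by-step coupling shows that the decoded transcript is within $3N\xi\le\zeta$ of the transcript under that attack. The risk is at most $r+\zeta$.\hfill$\square$

\end{document}
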